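# ON THE DENSITY OF MINIMA IN THE CLASS OF VARIATIONS SMALL IN ABSOLUTE VALUE, FOR OPTIMAL CONTROL PROBLEMS WITH NONREGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct mixed constraints, satisfying the hypotheses of Dubovitskii and Milyutin, under which every nondegenerate trajectory with $\|x\|_\infty,\|u\|_\infty<1$ is a limit of weak minima, with the controls converging in measure. The same constraints serve for all control-affine systems with injective control matrix and all integrands strictly convex in the control. For bounded control sets we determine exactly how smooth such constraints can be.

We consider the functional

$$J=\int_0^1F(x,u,t)\,dt,\qquad x\in E^n,\quad u\in E^r,$$

with fixed ends $x(0),x(1)$ and the constraints

$$\dot x=f(x,u,t),\qquad g(x,u)=0\in E^k,\qquad G_i(x,u)\le0,\quad i=1,\dots,p.\tag{1}$$

Dubovitskii and Milyutin [1] found a necessary condition for a minimum with respect to variations small in absolute value, that is, for a weak minimum. Their adjoint equation contains a measure $\nu$ carried by the phase points of the trajectory. These are the points of the closure in measure of its graph at which the active gradients $G_{iu}$ are positively dependent modulo the rows of $g_u$.

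Phase points can be created by changing the control on a set of arbitrarily small measure, so the condition need not survive passage to a limit. We ask whether it can be improved to one that does.

In general it cannot, because the weak minima themselves may be dense. For example, let $\dot x=u$, $F=|u|^2$, $n\ge2$. There is a single inequality with bounded control sets, with nonzero gradient on its boundary, and of class $C^s$ for every $s<n$, such that every curve with $\|x\|_\infty,\|\dot x\|_\infty<1$ is a $W^{1,2}$ limit of strict normal weak minima with the same ends. No such inequality of class $C^n$ that is inactive for $|u|<1$ has this property.

**Assumptions.** The functions $F,f$ and their first derivatives in $x,u$ are continuous. Further:

a) $g,G_i\in C^1$, $\ 0\le k<r$, $\ p\ge1$;

b) $\operatorname{rank}g_u=k$ where $g=0$, and $(G_{ix},G_{iu})\ne0$ where $G_i=0$;

c) the sets $U(x)=\{u: g=0,\ G_1\le0,\dots,G_p\le0\}$ all lie in one bounded set.

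Thus the constraints are of the kind treated in [1], with $Q_i=\{G_i<0\}$. Put $m=r-k$.

The constraints are *independent* if, whenever $u\in U(x)$, the gradients in $(x,u)$ of the components of $g$ and of the active $G_i$ are linearly independent. This is automatic for $k=0$, $p=1$. For noninteger $s$, $C^s$ is the local Hölder class. The norm $\|\cdot\|$ is the essential supremum.

**Minima and their limits.** A *trajectory* $w=(x,u)$ is a solution of (1) with measurable $u$ and the given ends. It is a *weak minimum* if $J(w')\ge J(w)$ for all trajectories with $\|w'-w\|$ small. The minimum is *strict* if equality then forces $w'=w$. We write $w^j\to w$ if $x^j\to x$ uniformly and $u^j\to u$ in measure. By c), the controls then converge in every $L^q$, $q<\infty$.

A *variation* along $w$ is a bounded solution $\bar w=(\bar x,\bar u)$ of

$$\dot{\bar x}=f_x\bar x+f_u\bar u,\qquad g_x\bar x+g_u\bar u=0,\qquad \bar x(0)=0 .$$

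We call $w$:

- *nondegenerate* (as in [1]) if the values $\bar x(1)$ fill $E^n$;
- *normal* if it is nondegenerate and some variation with $\bar x(1)=0$ satisfies $G_i(w)+G_i'(w)\bar w\le\mathrm{const}<0$ for all $i$, so that the multiplier $s_0$ of the functional in [1] cannot vanish;
- *interior* if $G_i(w(t))\le\mathrm{const}<0$ for all $i$;
- *small* if $\|x\|<1$ and $\|u\|<1$.

A problem is *affine* if $f$ is affine in $u$ and $F$ is strictly convex in $u$. It is *linear-convex* if $f$ is affine in $(x,u)$ and $F-\kappa|u|^2$ is convex in $(x,u)$ for some $\kappa>0$.

We call the constraints $g,G_i$ **flexible** if the following two conditions hold.

(A) We have $g=(u_{m+1},\dots,u_r)$, so that controls may be regarded as points of $E^m$. All $G_i$ are negative for $|u|<1$. For some $R>1$, no $U(x)$ meets $\{1<|u|<R\}$.

(B) In every affine problem, every small nondegenerate trajectory $w^*$ satisfying

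$$u^*(t)\ \text{ minimizes }F(x^*(t),\cdot,t)\ \text{ on }\ \{u\in E^m:|u|\le1,\ f(x^*(t),u,t)=\dot x^*(t)\}\quad\text{a.e.}\tag{2}$$

is a limit of weak minima.

Condition (2) holds automatically when $f_u$ is injective on $E^m$.

## I. Existence of flexible constraints

**Theorem 1.** *Let $n\ge1$ and $\varepsilon>0$. Flexible constraints with $U(x)\subset\{|u|<1+\varepsilon\}$ exist in each of the following classes:*

a) *independent constraints belonging to $C^s$ for every $s<m$, provided $m\ge2$;*

b) *constraints of class $C^\infty$, provided $r\ge2$ and $k+p\ge2$.*

*In linear-convex problems the approximating weak minima can be taken strict and normal.*

The idea is to let the control pay short visits to small components of $U(x)$ that exist only when $x$ lies on one side of a hyperplane. A variation small in absolute value cannot cancel such a visit. Each visit therefore acts as a phase constraint at one instant.

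Let $X=\{|x|\le1\}$. A *trap* with data $(c,b,d)$ is a compact convex set $W\subset E^m$ such that all $G_i$ are convex on $X\times W$ and, for $x\in X$:

(T1) if $U(x)\cap W\ne\varnothing$, then $c\cdot x\ge b$;

(T2) if $c\cdot x>b$, then some $u\in W$ has $G_i(x,u)<0$ for all $i$;

(T3) if $c\cdot x<b+d$, then $U(x)\cap W\subset\operatorname{int}W$.

Put $h_j=2^{1-jm}$ and $B_j=\{-1,-1+h_j,\dots,1-h_j\}$.

**Lemma 1.** *Each class in Theorem 1 contains constraints with property (A) such that $U(x)\subset\{|u|<1+\varepsilon\}$, the $G_i$ are convex on $X\times\{|u|\le1\}$, and there is a trap with data $(c,b,4h_j)$ for every $c\in\{\pm e_1,\dots,\pm e_n\}$, $j\ge1$ and $b\in B_j$.*

**Proof.** Fix $R\in(1,1+\varepsilon)$ and take $g$ as in (A). Any inequalities beyond those constructed are given by $G_i\equiv-1$.

*Case a).* We modify Whitney's construction [4]. The cube of level $0$ is $Q_0=[0,1]^m$. Divide each cube $\hat Q$ of level $j-1$ into $2^m$ equal cells, of side $2^{-j}/j$. In each cell take the concentric cube $Q$ of side $2^{-j}/(j+1)$. These are the cubes of level $j$. The distance from $Q$ to the boundary of its cell is

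$$\gamma_j=\frac{2^{-j-1}}{j(j+1)}.$$

Put $b_{Q_0}=-1$. Give the $2^m$ cubes $Q$ obtained from $\hat Q$ the numbers $b_Q=b_{\hat Q}+ih_j$, $0\le i<2^m$. At level $j$ these numbers run through $B_j$.

Take smooth functions $\chi_Q$, supported in the open cell of $Q$ and equal to $1$ within distance $\gamma_j/2$ of $Q$, with derivatives of order $l$ bounded by $C_l\gamma_j^{-l}$. Take a point $a_Q$ at distance $\gamma_j/4$ from $Q$, and put $\rho_j=\gamma_j/10$. Let $\beta$ be smooth, with $\beta(v)=4|v|^2$ for $|v|\le1$ and $\beta(v)=0$ for $|v|\ge2$. Define

$$\varphi(v)=-1+\sum_{j\ge1}\ \sum_{Q\text{ of level }j}\Big[(b_Q-b_{\hat Q})\chi_Q(v)+h_j\,\beta\Big(\frac{v-a_Q}{\rho_j}\Big)\Big].$$

The terms of one level have disjoint supports. The derivative bounds and interpolation show that their sum has $C^s$ norm

$$O(h_j\gamma_j^{-s})=O\big(j^{2s}2^{-j(m-s)}\big).$$

Hence $\varphi\in C^s$ for every $s<m$.

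On the ball $|v-a_Q|\le\rho_j$, the functions $\chi$ of $Q$ and of its ancestors equal $1$. All other functions $\chi$ vanish there, as do all $\beta$-terms except that of $Q$. So on this ball

$$\varphi(v)=b_Q+4h_j|v-a_Q|^2/\rho_j^2.\tag{3}$$

For each of the $2n$ vectors $c$ choose a smooth $\eta_c$ with $0\le\eta_c\le1$, equal to $1$ on some small cube. Let the supports be disjoint and contained in $\{R<|u|<1+\varepsilon\}$. Let $S_c$ be a similarity of the small cube onto $Q_0$. For $u\in E^m$ put

$$G_1(x,u)=\Big(1-\sum_c\eta_c(u)\Big)(|u|^2-1)+\sum_c\eta_c(u)\big(\varphi(S_cu)-c\cdot x\big),\tag{4}$$

and let $G_1$ be independent of $u_{m+1},\dots,u_r$.

Where some $\eta_c>0$, we have $G_{1x}\ne0$. Elsewhere $G_1$ vanishes only for $|u|=1$, and there $G_{1u}\ne0$. Thus the constraints are independent. By (3), the preimage under $S_c$ of the ball $|v-a_Q|\le\rho_j$ is a trap with data $(c,b_Q,4h_j)$. The remaining assertions are clear from (4).

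*Case b).* Enumerate the required data as $(c_l,b_l,d_l)$, $l\ge1$. For centres $a_l$ and radii $\varrho_l$ chosen below, write

$$P_l(x,v)=b_l+d_l|v-a_l|^2/\varrho_l^2-c_l\cdot x .$$

In both constructions that follow, the $\zeta_l\ge0$ are smooth functions of the control with disjoint supports in a closed ball $V$, and $\zeta_l=1$ on $W_l$. The numbers $\epsilon_l\in(0,\varrho_l/2)$ decrease so fast that the series converge with all derivatives on bounded sets.

Suppose $k\ge1$, and let $v=(u_1,\dots,u_m)$. Take $V\subset\{R<|v|<1+\varepsilon\}$ and $W_l=\{|v-a_l|\le\varrho_l\}$. Let $q(v)$ be smooth, equal to $|v|^2-1$ for $|v|\le R$, zero on $V$, and positive at all other points. Put

$$G_1=u_r+q(v)+\sum_l\epsilon_l\zeta_l(v)P_l(x,v).$$

Then $\partial G_1/\partial u_r=1$. On $X\times W_l$, where $u_r=0$, we have $G_1=\epsilon_lP_l$. So $W_l$ is a trap.

Suppose $k=0$ and $p\ge2$, and write $u=(v,u_r)$. Take $R<R_1<R_2<R_3<1+\varepsilon$. Put

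$$q(u)=u_r-R_2+\theta(|u|^2),$$

where $\theta$ is smooth, convex, nondecreasing, zero on $[0,R_3^2]$, and so steep afterwards that $q>0$ for $|u|\ge1+\varepsilon$. The function $q$ is convex and is negative for $|u|<R_2$. Hence $\nabla q\ne0$ where $q=0$.

Let $V\subset\{R_1<|u|<R_3\}$ be centred at $R_2e_r$, and let $W_l=\{|v-a_l|\le\varrho_l,\ |u_r-R_2|\le\varrho_l\}$. Put

$$G_1=q(u)+\sum_l\epsilon_l\zeta_l(u)P_l(x,v).$$

Let $G_2(u)$ be smooth, equal to $|u|^2-1$ for $|u|\le R$, equal to $-q$ for $|u|\ge R_1$, and positive in between.

Where some $\zeta_l>0$, we have $G_{1x}\ne0$. Elsewhere $G_1$ and its gradient coincide with $q$ and its gradient. So assumption b) holds for both functions. On $X\times W_l$ both are convex, and the constraints read

$$0\le u_r-R_2\le-\epsilon_lP_l .$$

Since $-\epsilon_lP_l\le2\epsilon_l<\varrho_l$, the set $W_l$ is a trap. In both constructions the remaining assertions follow directly from the formulas. ∎

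We shall use a standard fact about affine problems (compare [9]). Let $w^j$ be trajectories with $x^j\to x$ uniformly and $u^j\to u$ weakly in $L^2$. Then $w=(x,u)$ solves the differential equation, and

$$J(w^j)-J(w)=o(1)+\int_0^1\big[F(x,u^j,t)-F(x,u,t)-F_u(x,u,t)(u^j-u)\big]dt .$$

The integrand is nonnegative. For each $\delta>0$, strict convexity and compactness bound it away from zero where $|u^j-u|\ge\delta$. Therefore

$$\liminf J(w^j)\ge J(w),\qquad\text{and}\qquad \limsup J(w^j)\le J(w)\ \Rightarrow\ w^j\to w.\tag{5}$$

A *schedule* is a finite list of times $t_l\in(0,1)$, not necessarily distinct, together with traps $W_l$ with data $(c_l,b_l,d_l)$, $l=1,\dots,L$. For small $\tau>0$ the intervals

$$\Delta_l=[t_l+2l\tau,\ t_l+(2l+1)\tau]$$

are disjoint and lie in $(0,1)$. Let $\mathcal A_\tau$ be the set of trajectories with $\|x\|\le1$, with $u(t)\in W_l$ on each $\Delta_l$, and with $|u(t)|\le1$ elsewhere.

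**Lemma 2.** *Consider an affine problem with the constraints of Lemma 1. Let $w$ be a small nondegenerate trajectory with $c_l\cdot x(t_l)>b_l$ for all $l$. Then, for small $\tau$:*

1) *$\mathcal A_\tau$ contains an interior trajectory that tends to $w$ as $\tau\to0$;*

2) *$J$ attains its minimum on $\mathcal A_\tau$;*

3) *a minimizer $\tilde w$ such that*

$$\|\tilde x\|<1,\qquad c_l\cdot\tilde x(t)<b_l+d_l\quad(t\in\Delta_l,\ l=1,\dots,L)\tag{6}$$

*is a weak minimum in problem (1). If the problem is linear-convex, this minimum is strict and normal.*

**Proof.** 1) By (T2), choose $v_l\in W_l$ with $G_i(x(t_l),v_l)<0$ for all $i$. Choose variations $\bar w^1,\dots,\bar w^n$ with $\bar x^i(1)=e_i$. For small $\xi\in E^n$, use the control equal to $v_l$ on $\Delta_l$ and to $u+\sum\xi_i\bar u^i$ elsewhere. Let $T_\tau(\xi)$ be the right end of the solution starting at $x(0)$.

By Gronwall's inequality, the continuous maps $T_\tau$ converge uniformly near $\xi=0$ to $T_0$, and $T_0(\xi)=x(1)+\xi+o(|\xi|)$. Hence $\xi\mapsto\xi+x(1)-T_\tau(\xi)$ maps any sufficiently small ball about $0$ into itself once $\tau$ is small. Brouwer's theorem gives $\xi_\tau\to0$ with $T_\tau(\xi_\tau)=x(1)$. The corresponding pairs tend to $w$. By continuity of the $G_i$, they are interior trajectories in $\mathcal A_\tau$.

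2) A minimizing sequence has a subsequence whose states converge uniformly and whose controls converge weakly. At each time the restrictions on $(x,u)$ define a closed convex set, so the limit lies in $\mathcal A_\tau$. Now apply (5).

3) By (6), (T3) and compactness, the sets $U(\tilde x(t))\cap W_l$, $t\in\Delta_l$, stay at a positive distance from the boundary of $W_l$. Together with the gap in (A) and $\|\tilde x\|<1$, this shows that every trajectory uniformly close to $\tilde w$ belongs to $\mathcal A_\tau$. So $\tilde w$ is a weak minimum.

In a linear-convex problem, $\mathcal A_\tau$ is convex and $J$ is strictly convex on it, so the minimum is strict. Nondegeneracy does not depend on the trajectory. If $w'$ is the interior trajectory from 1), then $\bar w=w'-\tilde w$ is a variation with $\bar x(1)=0$, and convexity gives

$$G_i(\tilde w)+G_i'(\tilde w)\bar w\le G_i(w')\le\mathrm{const}<0 .\qquad∎$$

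**Proof of Theorem 1.** Take the constraints of Lemma 1, and let $w^*$ be as in (B). Fix $N\ge2$ and write $h=h_N$. For each time $t=i/N$, $0<i<N$, and each $c\in\{\pm e_1,\dots,\pm e_n\}$, choose $b\in B_N$ with

$$c\cdot x^*(t)-h\le b<c\cdot x^*(t).$$

Enter the time $t$ and the trap with data $(c,b,4h)$ in the schedule.

Let $M$ bound $|f|$ for $x\in X$, $|u|\le1+\varepsilon$. Every trajectory in $\mathcal A_\tau$ visits the traps for both $c$ and $-c$ during $[t,t+(2L+1)\tau]$. If $M(2L+1)\tau\le h$, then (T1) gives

$$|c\cdot(x(t')-x^*(t))|\le2h\qquad\text{for all }t'\in[t,\ t+(2L+1)\tau].$$

In particular $c\cdot x(t')\le b+3h<b+4h$. Also

$$\|x-x^*\|\le2\sqrt n\,h+2M/N.$$

So for large $N$ every member of $\mathcal A_\tau$ satisfies (6).

By Lemma 2 we can take $\tau$ so small that, in addition, $L\tau\le1/N$ and $\min_{\mathcal A_\tau}J\le J(w^*)+1/N$. A minimizer $w^N$ is then a weak minimum, strict and normal in the linear-convex case. Moreover $x^N\to x^*$ uniformly.

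Let $u$ be a weak limit point of $u^N$. Then $|u|\le1$ and $f(x^*,u,t)=\dot x^*$ a.e., and $J(x^*,u)\le J(w^*)$ by (5). Condition (2) and strict convexity force $u=u^*$. The second part of (5) gives $w^N\to w^*$. ∎

## II. An exact description of the limits

In Part I the traps act in opposite directions. We now keep one direction only, and find that the limits of weak minima are described by the equations of [1] with an arbitrary measure in that direction.

Let $n=r\ge2$, $k=0$, $p=1$, and retain in (4) only the term with $c=e_1$. Then $G_1\in C^s$ for every $s<n$. It does not depend on $x_2,\dots,x_n$ and is nonincreasing in $x_1$. Lemma 2 holds, with the same proof, for the traps that remain.

**Theorem 2.** *Consider a linear-convex problem with $\dot x=u$ and this constraint. A small trajectory $w^*$ is a limit of weak minima if and only if there is a finite measure $\sigma\ge0$ on $(0,1)$ such that, along $w^*$ and in the sense of distributions,*

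$$\frac{d}{dt}F_u=F_x-e_1\sigma.\tag{7}$$

*In that case $w^*$ is a limit of strict normal weak minima.*

Equation (7) is the system of [1] with $s_0=1$, $\psi=F_u$ and $\nu=-e_1\sigma$. Yet $w^*$ is interior and has no phase points. For $F=|u|^2$, the small limits are exactly the small trajectories with $x_1$ concave and $x_2,\dots,x_n$ affine.

**Proof.** *Necessity.* Let weak minima $w^j$ tend to $w^*$. Choose $\alpha$ with $\|u^*\|<\alpha<1$, and put

$$A_j=\{t:|u^j(t)|\le\alpha\},\qquad\vartheta_j(t)=\operatorname{mes}(A_j\cap[0,t])/\operatorname{mes}A_j .$$

Then $\operatorname{mes}A_j\to1$. Take $\xi\in C_c^\infty((0,1),E^n)$ with $\xi_1\ge0$, and put $\xi^j=\xi\circ\vartheta_j$.

For small $\lambda>0$, the pair $w^j+\lambda(\xi^j,\dot\xi^j)$ is a trajectory. Indeed, on $A_j$ the control stays in the unit ball. Off $A_j$ the control is unchanged a.e., and $x_1$ has not been decreased. Hence

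$$\int_0^1\big(F_x(w^j,t)\xi^j+F_u(w^j,t)\dot\xi^j\big)dt\ge0 .$$

By dominated convergence, $\int(F_x\xi+F_u\dot\xi)\,dt\ge0$ along $w^*$. So the first component of the distribution $F_x-\frac d{dt}F_u$ is a nonnegative measure, and the others vanish. The measure is finite because $F_x$ and $F_u$ are bounded.

*Sufficiency.* By (7) and convexity, every trajectory satisfies

$$J(w)\ge J(w^*)+\int(x_1-x_1^*)\,d\sigma+\kappa\int_0^1|u-u^*|^2dt.\tag{8}$$

For $0<i<N$ choose $b_i\in B_N$ with $x_1^*(i/N)-h_N\le b_i<x_1^*(i/N)$. Let $\hat w^N$ be the unique minimizer of $J$ among the trajectories with

$$\|x\|\le1,\qquad\|u\|\le1,\qquad x_1(i/N)\ge b_i\quad(0<i<N).$$

Then $J(\hat w^N)\le J(w^*)$ and $\hat x_1^N\ge x_1^*-h_N-2/N$. By (8), $\hat w^N\to w^*$. It remains to approximate $\hat w=\hat w^N$ for fixed $N$, which we take so large that $\|\hat x\|<1$.

Discard the inequalities $x_1(i/N)\ge b_i$ that are strict for $\hat w$. By convexity, $\hat w$ is still the unique minimizer. Form a schedule from the remaining times $i/N$ and the traps with data $(e_1,b_i,4h_N)$.

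Lemma 2 applies to $(1-\lambda)\hat w+\lambda w^*$ for each $\lambda\in(0,1]$. Hence the minimizers $w_\tau$ on $\mathcal A_\tau$ satisfy $\limsup_{\tau\to0}J(w_\tau)\le J(\hat w)$. By (T1), every weak limit point of $w_\tau$ satisfies the remaining inequalities, and it also has $\|x\|,\|u\|\le1$. Uniqueness and (5) give $w_\tau\to\hat w$.

At every scheduled time $\hat x_1(i/N)=b_i$. So $w_\tau$ satisfies (6) for small $\tau$, and it is a strict normal weak minimum. ∎

## III. The smoothness cannot be raised

Here $F$ and $f$ are subject only to the standing assumptions. Put $H=\psi f-s_0F$.

**Theorem 3.** *Suppose that one of the following holds:*

a) *the constraints are independent and of class $C^m$;*

b) *the constraints are real analytic;*

c) *$r=1$.*

*Then there is a closed nowhere dense set $D\subset E^n$, depending only on $g$ and the $G_i$, with the following property. If an interior trajectory $w^*$ is a limit of weak minima, and $x^*(t)\notin D$ on $[t',t'']$, then on this interval*

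$$-\dot\psi=H_x+\mu g_x,\qquad H_u+\mu g_u=0\tag{9}$$

*for some $s_0\ge0$, Lipschitz $\psi$ and bounded $\mu$, with $(s_0,\psi)\ne0$.*

**Proof.** Let $O$ be the open set of points having a neighbourhood in which, for some $\Lambda$,

$$\operatorname{dist}(u',U(x''))\le\Lambda|x'-x''|\qquad\text{for all }u'\in U(x').\tag{10}$$

Put $D=E^n\setminus O$.

*Step 1: $O$ is dense.* Call $(x,u)$, where $u\in U(x)$, *regular* if the inequality in (10) holds for $x',x''$ near $x$ and $u'\in U(x')$ near $u$. The map $U$ is bounded and has closed graph. So, by compactness, $x\in O$ whenever all points over $x$ are regular.

We use Sard's theorem [5]: the critical values of a $C^l$ map from a $d$-dimensional manifold to $E^n$ form a null set if $l\ge\max(1,d-n+1)$.

In case a), fix a nonempty index set $A$. The points where $g$ and the $G_i$, $i\in A$, vanish and have independent gradients form a $C^m$ manifold of dimension $n+m-|A|$. Sard's theorem applies to its projection onto $E^n$. Hence, for almost every $x$ and all $u\in U(x)$, the $u$-gradients of $g$ and of the active $G_i$ are independent. (If no inequality is active, this is assumption b).) By the implicit function theorem, a change of $x'$ to $x''$ can be compensated by a change of $u'$ of order $|x'-x''|$ that preserves the values of these functions. So all such points are regular.

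In case b) we use Ioffe's theorem [6]: if a set-valued map into $E^n$ has a closed graph definable in an o-minimal structure, then the values at which it fails to be metrically regular at some preimage form a set of dimension at most $n-1$. Apply it to the projection $(x,u)\mapsto x$ restricted to the compact semianalytic set $\{u\in U(x),\ |x|\le N\}$, $N=1,2,\dots$. At points with $|x|<N$, metric regularity of this map gives regularity in the sense above.

In case c), each set $\{G_i=0\}$ is a $C^1$ manifold of dimension $n$. By Sard's theorem, for almost every $x$ all zeros of all $G_i(x,\cdot)$ are simple. Fix such an $x$. Take a compact interval that contains all the control sets and whose ends are not among these zeros. Near $x$, the zeros in this interval are given by finitely many $C^1$ functions of the state.

Every neighbourhood of $x$ contains a ball on which any two of these functions either coincide identically or are nowhere equal. On that ball, $U$ consists of a fixed selection of the zeros and of the intervals between consecutive zeros. So the ball lies in $O$.

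*Step 2: linearization.* We work on $[t',t'']$. Let $Z$ be the closed set of pairs $(x,u)\in C\times L^\infty$ with $u(t)\in U(x(t))$ a.e. Define

$$\Phi(w)=\Big(x(\cdot)-\int_{t'}^{\,\cdot}f\,dt,\quad x(t''),\quad\int_{t'}^{t''}F\,dt\Big)\in C\times E^n\times E^1 .$$

Let $\Phi'$ be the derivative of $\Phi$ at $w^*$, restricted to the subspace $g_x\bar x+g_u\bar u=0$. We show that (9) holds if $\Phi'$ is not onto.

Let $g_u^+$ be the pseudoinverse of $g_u$ along $w^*$, which is bounded. (For $k=0$ omit all terms containing $g$.) The first component of $\Phi'$ is onto, as one sees by putting $\bar u=-g_u^+g_x\bar x$ and solving a Volterra equation. So if $\Phi'$ is not onto, there is a nonzero pair $(s_0,\pi)$ with $s_0\ge0$ such that

$$\pi\bar x(t'')=s_0\int_{t'}^{t''}(F_x\bar x+F_u\bar u)\,dt$$

for all variations on $[t',t'']$ with $\bar x(t')=0$.

Solve the first equation of (9) with $\mu=-H_ug_u^+$ and $\psi(t'')=\pi$. Integrating $\frac d{dt}(\psi\bar x)$ gives

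$$\int_{t'}^{t''}(H_u+\mu g_u)\bar u\,dt=0 .$$

Here $H_u+\mu g_u=H_u\Pi$, where $\Pi$ is the orthogonal projector onto $\ker g_u$. The component $\Pi\bar u$ of a variation can be prescribed arbitrarily. This gives the second equation of (9).

*Step 3: $\Phi'$ is not onto.* Suppose it is. By the open mapping theorem, each $y$ has a preimage $\bar w$ with $\|\bar w\|\le K\|y\|$.

We claim that there are $\eta>0$ and $K_1$ with the following property. If $w\in Z$ and

$$\|x-x^*\|\le\eta,\qquad\operatorname{mes}\{|u-u^*|>\eta\}\le\eta,\qquad\|y\|\le\eta,\tag{11}$$

then some $\tilde w\in Z$ satisfies

$$\|\tilde w-w\|\le K_1\|y\|,\qquad\|\Phi(\tilde w)-\Phi(w)-y\|\le\tfrac12\|y\|.\tag{12}$$

Put $\tilde x=x+\bar x$. Let $\tilde u(t)$ be a measurably chosen point of $U(\tilde x(t))$ nearest to $u(t)+\bar u(t)$. By compactness, (10) holds with one constant $\Lambda$ in balls of one radius about all the points $x^*(t)$. So for small $\eta$ the set $U(\tilde x(t))$ is nonempty, and

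$$|\tilde u-u-\bar u|\le|\bar u|+\Lambda|\bar x|\le(1+\Lambda)K\|y\|\quad\text{a.e.}$$

This proves the first inequality of (12).

In what follows, $o(1)$ refers to $\eta\to0$ and is uniform in $w$, $y$ and $t$. Consider a time at which $|u-u^*|\le\eta$. Since $g(w)=0$ and $g'(w^*)\bar w=0$, we have $|g(w+\bar w)|=o(1)\|y\|$. The rank condition holds uniformly near the compact essential range of $w^*$. So a change of $u+\bar u$ of size $o(1)\|y\|$ restores $g=0$. The inequalities hold at the resulting point because $w^*$ is interior. Hence $|\tilde u-u-\bar u|=o(1)\|y\|$ at such times.

It follows that $f(\tilde w,t)-f(w,t)-f'(w^*,t)\bar w$ is $o(1)\|y\|$ at these times. On the remaining set, of measure at most $\eta$, it is $O(\|y\|)$. The same holds for $F$. Integration gives the second inequality of (12) for small $\eta$.

Now take a weak minimum $w^j$ with $\|x^j-x^*\|\le\eta/2$ and $\operatorname{mes}\{|u^j-u^*|>\eta/2\}\le\eta$. Let $y_0=(0,0,-\lambda)$, where $0<\lambda\le\eta$ and $2K_1\lambda\le\eta/2$. Starting from $w=w^j$, apply (12) repeatedly with the residual

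$$y=\Phi(w^j)+y_0-\Phi(w).$$

The residual at least halves at each step. The iterates stay within $2K_1\lambda$ of $w^j$, so (11) persists. They converge to some $w\in Z$ with $\Phi(w)=\Phi(w^j)+y_0$.

This $w$ is an admissible arc on $[t',t'']$ with the same ends as the arc of $w^j$, and its cost is smaller by $\lambda$. Substituting it into $w^j$, with $\lambda$ arbitrarily small, contradicts weak minimality. ∎

**Corollary.** *Let $1\le s\le\infty$. Under assumptions a)–c):*

1) *flexible constraints of class $C^s$ exist if and only if either $k=0$, $p=1$, $s<r$, or $r\ge2$, $k+p\ge2$;*

2) *independent flexible constraints of class $C^s$ exist if and only if $s<r-k$;*

3) *real analytic constraints are never flexible.*

**Proof.** Existence is Theorem 1. In every other case Theorem 3 applies. Assume (A), and take $z\notin D$ with $|z|<1$. Consider $F=|u|^2/2$ and the controllable system

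$$\dot x_1=u_1,\qquad\dot x_i=x_{i-1}-z_{i-1}\quad(i=2,\dots,n).$$

Start at $z$ with a continuous nonpolynomial control $u_1$ of sufficiently small norm, the other controls being zero. This trajectory is small, interior and nondegenerate. It satisfies (2) and avoids $D$.

If it were a limit of weak minima, (9) would give $s_0u_1=\psi_1$ with $\psi_1$ a polynomial. Then $s_0=0$ and $\psi\equiv0$, which is excluded. So (B) fails. ∎

We end with three remarks.

1. For flexible constraints, any necessary condition for a weak minimum that is preserved under the convergence $w^j\to w$ holds for every trajectory described in (B). This applies to conditions of any order. The sensitivity of the principle of [1] to sets of small measure therefore cannot be removed under its hypotheses. The control sets in our examples are disconnected, and nothing is asserted about strong minima.

2. Dmitruk and Osmolovskii [2] give a modern proof of the principle for one $C^1$ inequality, with examples in which the measure has atoms or is absolutely continuous. Their constraint $u^2/2\le x$ has the shape of a single trap. Becerril and Cortez [3] analyse a nonregular problem in which the necessary conditions hold for every admissible process because the multipliers degenerate. Here the approximating trajectories are actual minima, and in linear-convex problems they are strict and normal. It is classical that a double-well integrand has many weak minima, but these approximate a general curve only with weak convergence of the controls. We know of no earlier density theorem with strong convergence of the controls, or of a smoothness threshold for one.

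3. The function $\varphi$ is a Whitney-type function [4] with quadratic wells added at all scales. Producing local minima near an isolated minimum of a limit problem, as in Part II, is an idea of Kohn and Sternberg [7]. The iteration in Part III is Lyusternik's; see [8].
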